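# How fast may the control budget grow in the moment-SOS hierarchy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogenized moment-sums-of-squares (moment-SOS) hierarchy for unbounded controls requires a bound $C$ on $\int|u|^r$ along a minimizing sequence. Such a budget is usually unknown, and it may not exist. We ask whether it can be replaced by a sequence $C_d$ that depends only on the relaxation order $d$. We consider scalar calculus of variations problems with a polynomial Lagrangian of even degree $r\ge2$ in the control. The relaxations converge to the $W^{1,r}$ infimum for every Lagrangian bounded below near the time-state box if and only if $C_d\to\infty$ and $C_d=o(d^2)$. No coercivity or convexity is needed. Without the lower bound on the Lagrangian, $C_d=d^\alpha$ works for $0<\alpha<1$. For Manià's example the threshold is exactly $d^6$: diverging budgets that are $o(d^6)$ give the $W^{1,6}$ infimum, and budgets with $C_d/d^6\to\infty$ give the strictly smaller $W^{1,1}$ minimum.

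## 1 Introduction

The moment-SOS hierarchy computes the value of a polynomial optimal control problem on compact sets through semidefinite programs of increasing order $d$ [2]. Unbounded controls were treated in [3] with DiPerna-Majda measures, and by Sehnalová, Henrion, Korda and Kružík [1] with partial homogenization. The convergence proof in [1] assumes a minimizing sequence with $\int|u|^r<C$, and the constant $C$ enters every relaxation. We call it the budget. It is pointed out in [1] that a valid budget is difficult to obtain, and Manià's example of the Lavrentiev phenomenon is set aside there because its minimizer needs an infinite one.

A natural remedy is to increase the budget together with the order. However, a relaxation enforces the dynamics only against polynomials of bounded degree, and a large budget lets the pseudo-moments exploit this. A diagonal argument gives a suitable sequence $C_d$ for each problem, but it does not tell the user how to choose it. We determine which sequences can be chosen in advance.

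To our knowledge this question has not been considered. Increasing bounds are combined with finite elements and moment relaxations in [4], under coercivity assumptions. The convergence rates for optimal control in [5, 6] concern compact control sets and measures of bounded mass. Optimal degree bounds are now known for static positivity certificates on the hypercube [7], but here the polynomial to be certified changes with $d$. The closest analogues are finite element methods for the Lavrentiev phenomenon, in which an auxiliary parameter is coupled to the mesh size [8, 9]. Sufficient coupling exponents for Manià's example are given in [10]. Our quadratic and sextic growth conditions are necessary as well as sufficient.

The proofs borrow several ideas. Perturbing a Hamilton-Jacobi inequality before mollifying it is due to Krylov [11]. Certificates built from squared kernels are used in [12, 13], and polynomial approximations of smooth or analytic sums of squares in [14, 15]. We use a band-limited kernel, since convolution with it commutes with the Liouville operator and loses no logarithmic factor.

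### Contribution

For scalar polynomial problems of even degree $r\ge2$ in the control, we prove:

- convergence for $C_d=d^\alpha$, $0<\alpha<1$, with no further assumption (Proposition 4);
- that the budgets valid for all Lagrangians bounded below near the box are exactly those with $C_d\to\infty$ and $C_d=o(d^2)$ (Proposition 9);
- that the hierarchy reaches both sides of Manià's gap, with threshold $d^6$ (Proposition 12).

### Outline

Section 2 defines the relaxations. Section 3 shows that they can be tested against suitable smooth functions. Section 4 contains the general lower bounds, and Section 5 constructs spurious solutions for large budgets. Section 6 completes the analysis of Manià's example.

### Notations

The letter $K$ denotes constants that may depend on the problem and change from line to line. They never depend on $d$, on $C$ or on the feasible point of the relaxation. Further dependence is shown by a subscript. A quantity is $O(d^{-\infty})$ if it is $O(d^{-N})$ for every $N$. For a function $V(t,x)$ we write $\mathcal DV:=\partial_tV+u\,\partial_xV$. The Chebyshev polynomials are denoted $\mathsf T_n$.

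## 2 Problem statement

Let $X=[x_-,x_+]$ with $x_-<x_+$, let $x_a,x_b\in X$, and put $D:=[a,b]\times X$. Let $l(t,x,u)$ be a polynomial of even degree $r\ge2$ in $u$. As in [1], we consider

$$p^*:=\inf\Big\{\int_a^b l(t,\gamma,\dot\gamma)\,dt\ :\ \gamma\in W^{1,r}([a,b];X),\ \gamma(a)=x_a,\ \gamma(b)=x_b\Big\}.\tag{1}$$

The curves in (1) are called admissible, and the integral is their action.

Put $g_1=(t-a)(b-t)$ and $g_2=(x-x_-)(x_+-x)$. Given a linear functional $L$ on the polynomials of degree at most $2d$ in $(t,x,z,w)$, and $F(t,x,u)$ of degree at most $r$ in $u$, write
$$\langle F\rangle:=L\big(w^rF(t,x,z/w)\big).$$
The relaxation of order $d$ of the homogenized linear program of [1] is

$$\begin{aligned}p_d(C):=\inf_L\ &\langle l\rangle\\ \text{s.t. }&L(gq^2)\ge0\ \text{ for } g\in\{1,g_1,g_2,w\},\qquad L\big((z^r+w^r-1)q\big)=0,\\ &\langle\mathcal DV\rangle=V(b,x_b)-V(a,x_a),\qquad\langle u^r\rangle\le C.\end{aligned}\tag{2}$$

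Here $q(t,x,z,w)$ and $V(t,x)$ range over the polynomials for which the argument of $L$ has degree at most $2d$. The constraint involving $V$ is the Liouville equation. It implies $\langle1\rangle=b-a$. We set $p_d(C)=+\infty$ if (2) is infeasible.

Let $\mu$ be a finite positive measure on $D\times\mathbb R$ with $\int u^rd\mu\le C$ that satisfies the Liouville equation for $\deg V\le2d$. The image of $(1+u^r)\mu$ under $u\mapsto(u,1)/(1+u^r)^{1/r}$ defines a feasible $L$ with $\langle F\rangle=\int F\,d\mu$. Occupation measures of admissible curves therefore give

$$C_d\to\infty\quad\Longrightarrow\quad\limsup_{d\to\infty}p_d(C_d)\le p^*.\tag{3}$$

The following assumption is used only where it is mentioned.

**Assumption 1.** The Lagrangian $l$ is bounded below on $N\times\mathbb R$ for some open set $N\supset D$.

**Remark 1.** Every nonnegative polynomial satisfies Assumption 1. An example is Weierstrass' problem, with $l=t^2u^2$ and $\gamma(\pm1)=\pm1$. It has no minimizing sequence bounded in $W^{1,2}$, so it has no valid budget in the sense of [1].

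## 3 From polynomial to smooth certificates

Let $L$ be feasible in (2), with $d$ large. Our lower bounds use only the Liouville equation, the budget, and the inequalities

$$\langle gq^2\rangle\ge0\quad\text{for } g\in\{1,g_1,g_2\},\quad\deg_uq\le r/2,\quad\deg_{t,x}q\le d/2.\tag{4}$$

Affine changes of $t$ and of $x$ preserve these properties, up to constant factors in $\langle\cdot\rangle$ and $C$. We may thus normalize $D$ when convenient.

**Proposition 1.** If $f(t,x)$ is a polynomial of degree $m\le d/2$ and $0\le j\le r$, then
$$|\langle fu^j\rangle|\le K(m+1)^2(1+C)\max_D|f|.$$

**Proof.** Take $D=[-1,1]^2$. The polynomial $f$ is a combination of at most $(m+1)^2$ products $\tau=\mathsf T_\alpha(t)\mathsf T_\beta(x)$ with $\alpha+\beta\le m$. The coefficients are at most $4\max_D|f|$ in modulus. We have
$$1-\tau^2=(1-\mathsf T_\alpha(t)^2)+\mathsf T_\alpha(t)^2(1-\mathsf T_\beta(x)^2),$$
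and the two terms are $g_1$ and $g_2$ times squares. Write $j=i+i'$ with $i,i'\le r/2$. Nonnegative polynomials in $u$ are sums of squares, so (4) gives
$$2|\langle\tau u^j\rangle|\le\langle\tau^2u^{2i}\rangle+\langle u^{2i'}\rangle\le\langle u^{2i}\rangle+\langle u^{2i'}\rangle\le2\langle1+u^r\rangle\le K(1+C).\qquad\square$$

By the Hahn-Banach theorem, each map $f\mapsto\langle fu^j\rangle$ extends from the polynomials of degree at most $d/2$ to all continuous functions on $D$, with norm at most $Kd^2(1+C)$. From now on $\langle\cdot\rangle$ denotes such an extension.

**Definition 1.** A function $f(t,x)$ depending on $d$ is *resolved* if $\|f\|_{C^1(D)}\le d^K$ and $f$ is within $O(d^{-\infty})$, in $C^1(D)$, of a polynomial of degree at most $d/5$. We write $F\preceq G$ if
$$\langle F\rangle\le\langle G\rangle+(1+C)\,O(d^{-\infty})$$
uniformly in $C$ and $L$.

**Proposition 2.**

1. If $q$ has degree at most $r/2$ in $u$ and resolved coefficients, then $q^2\succeq0$ and $g_1q^2\succeq0$. In particular, $f^2P(u)\succeq0$ if $f$ is resolved and $P\ge0$ has degree at most $r$ and coefficients bounded by $d^K$.
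2. If $V$ is resolved, then $\langle\mathcal DV\rangle=V(b,x_b)-V(a,x_a)+(1+C)O(d^{-\infty})$. If $f=f(t)$ is resolved, then $\langle f\rangle=\int_a^bf\,dt+(1+C)O(d^{-\infty})$.

**Proof.** Replace each resolved function by its polynomial approximant. For $f=f(t)$, freeze $x$ in the approximant. This changes the brackets by $(1+C)O(d^{-\infty})$. Now apply (4) or the Liouville equation. $\square$

These estimates are uniform over uniformly resolved families, so they can be integrated over a bounded set of parameters.

We next produce certificates from value functions. Let $\hat l$ be a polynomial of degree at most $r$ in $u$ whose coefficients are continuous in $(t,x)$. We call $v$ a *subsolution* for $\hat l$ on an open convex set $S\subset\mathbb R^2$ if
$$v(t+s,x+su)\le v(t,x)+\int_0^s\hat l(t+s',x+s'u,u)\,ds'$$
for all segments in $S$ with $s\ge0$. The minimum of two subsolutions is a subsolution.

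For an open set $O\subset S$, the *cost from $O$* at a point $y$ is the infimum of $\int\hat l$ over Lipschitz curves whose graph lies in $S$, starts in $O$ and ends at $y$. Curves reduced to a point are allowed, and $\inf\emptyset=+\infty$. This cost is a subsolution. It is upper semicontinuous, because curves can be translated slightly.

Until the end of Section 4 we take $D=[-1,1]^2$ and write $D_\delta:=(-1-\delta,1+\delta)^2$. Fix a real even Schwartz function $k$ with $\int k^2=1$ whose Fourier transform is supported in $[-1/100,1/100]$. For $y\in\mathbb R^2$ set
$$q_y(t,x):=d\,k(d(t-y_1))\,k(d(x-y_2)).$$
The derivatives of order $n$ of $k$ and $k^2$ are bounded by $K50^{-n}$. Expand each factor of $q_y$ or $q_y^2$ at $0$ to degree $\lfloor d/10\rfloor$. The remainder on $[-1,1]$ and its derivative are at most $d^K(e/5)^{d/10}$. Hence $q_y$ and $q_y^2$ are resolved, uniformly in $y$.

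Let $\psi$ be a standard even mollifier of radius $1/d$ and put $\phi:=q_0^2*\psi$. Then $\phi=d^2\phi_1(d\,\cdot)$ for a fixed even Schwartz probability density $\phi_1$. Convolutions act on $(t,x)$ only.

**Proposition 3 (Smoothing).** Fix $\kappa>0$ and let $d^{\kappa-1}\le\delta\le1$. Suppose that a Borel function $v$ and the coefficients of $\hat l$ are bounded by $(d+|y|)^K$ at each $y\in\mathbb R^2$, and that $v$ is a subsolution for $\hat l$ on $D_\delta$. Then $V:=\phi*v$ satisfies
$$\langle\phi*\hat l\rangle\ge V(1,x_b)-V(-1,x_a)-(1+C)O(d^{-\infty}).$$

**Proof.** Let $P_y(u):=(\psi*\hat l)(y,u)-\mathcal D(\psi*v)(y,u)$. Its coefficients are bounded by $(d+|y|)^K$. Mollifying the subsolution inequality and letting $s\to0$ shows that $P_y\ge0$ for $y\in D_{\delta/2}$. We have
$$\phi*\hat l-\mathcal DV=\int q_y^2P_y(u)\,dy,\qquad V=\int q_y^2\,(\psi*v)(y)\,dy.$$
Since $k$ decays rapidly, the points $y\notin D_{\delta/2}$ contribute $O(d^{-\infty})$ in $C^1(D)$ to both integrals. Thus $V$ is resolved, and $\mathcal DV\preceq\phi*\hat l$ by the first part of Proposition 2. The second part concludes the proof. $\square$

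Since $\phi$ is even, $\phi*l-l$ is a polynomial of bounded degree with coefficients $O(d^{-2})$. Proposition 1 gives

$$|\langle\phi*l\rangle-\langle l\rangle|\le K(1+C)d^{-2}.\tag{5}$$

## 4 Convergence with a growing budget

Let $O_a$ and $O_b$ be the open squares of half-side $\delta$ centred at $(-1,x_a)$ and $(1,x_b)$, with $\delta$ small. Consider a Lipschitz curve $\gamma:[a',b']\to\mathbb R$ whose graph goes from $O_a$ to $O_b$. Shrink its graph about the origin by the factor $\theta=1-2\delta$, which preserves velocities. Then join its ends to $(-1,x_a)$ and $(1,x_b)$ by segments. These have durations in $[\delta,3\delta]$ and slopes in $[-3,3]$. Call the result $\gamma^\sharp$. For a fixed continuous integrand $F$,

$$\int_{-1}^1F(t,\gamma^\sharp,\dot\gamma^\sharp)\,dt=\theta\int_{a'}^{b'}F(\theta t,\theta\gamma,\dot\gamma)\,dt+O(\delta).\tag{6}$$

If the graph of $\gamma$ lies in $D_\delta$, then $\gamma^\sharp$ is admissible.

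**Proposition 4 (Arbitrary Lagrangians).** If $p^*>-\infty$ and $0<\kappa<1$, then for all large $d$ and all $C\ge0$,
$$p_d(C)\ge p^*-K_\kappa(1+C)d^{\kappa-1}.$$
Consequently $p_d(d^\alpha)\to p^*$ for every problem (1) and every $0<\alpha<1$.

**Proof.** Let $\delta=d^{\kappa-1}$ and $\hat l=l+K_1\delta(1+u^r)$. By (6), if $K_1$ is large enough, every Lipschitz curve in $D_\delta$ from $O_a$ to $O_b$ satisfies $\int\hat l\ge p^*$.

The coefficient of $u^r$ in $l$ is nonnegative on $D$. Otherwise, small sawteeth with large slopes would give $p^*=-\infty$. After increasing $K_1$, the corresponding coefficient of $\hat l$ is at least $\delta$ on $D_\delta$. Hence $\hat l\ge-H$ there, with $H=K\delta^{1-r}$.

On $D_\delta$, let $v$ be the minimum of the cost from $O_a$ and the subsolution $|p^*|+H(2-t)$. Set $v=0$ elsewhere. Then $|v|\le d^K$, $v\le0$ on $O_a$, and $v\ge p^*$ on $O_b$. The rapid decay of $\phi_1$ gives
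$$V(1,x_b)-V(-1,x_a)\ge p^*-O(d^{-\infty}).$$
Proposition 3 and (5) yield the bound. Convergence follows by taking $\kappa<1-\alpha$ and using (3), which also covers the case $p^*=-\infty$. $\square$

**Remark 2.** For a fixed budget that is valid in the sense of [1], this gives the rate $0\le p^*-p_d(C)=O(d^{\kappa-1})$ for every $\kappa>0$.

Now let Assumption 1 hold. Adding a constant to $l$ shifts $p^*$ and $p_d(C)$ equally, so we may assume $l\ge0$ on $N\times\mathbb R$. Let $\ell=\chi l$, where $\chi\in C_c^\infty(N)$ is nonnegative and equals $1$ near $D$. Then $\ell\ge0$ on $\mathbb R^3$, and its Hessian in $(t,x)$ is bounded by $K(1+u^r)$. For all $y,h\in\mathbb R^2$ and $\varepsilon>0$,

$$\ell(y+h,u)\le(1+\varepsilon)\ell(y,u)+K_\varepsilon|h|^2(1+u^r).\tag{7}$$

To see this, add $\varepsilon\ell(y-h/\varepsilon,u)\ge0$ to the left side and expand at $y$, so that the linear terms cancel. This is a form of Glaeser's inequality [16].

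The kernel $\phi$ does not have compact support, so the exact order $d^{-2}$ requires a subsolution beyond the state constraint. We obtain it by penalization. Let $\rho(x):=\operatorname{dist}(x,X)$.

**Proposition 5 (Penalized state constraint).** With $l$ and $\ell$ as above, for every $\varepsilon>0$ and every Lipschitz $\gamma:[-1,1]\to\mathbb R$ from $x_a$ to $x_b$,
$$p^*\le\varepsilon+\int_{-1}^1\Big[(1+\varepsilon)\ell(t,\gamma,\dot\gamma)+K_\varepsilon\rho(\gamma)^2(1+\dot\gamma^r)\Big]dt.$$

**Proof.** We treat the set $E=\{\gamma>1\}$. The set $\{\gamma<-1\}$ is handled in the same way. Put $f(t,u)=l(t,1,u)\ge0$, and let $m(t)$ be the value at $0$ of the convex envelope of $f(t,\cdot)$. It is the infimum of the continuous functions
$$\lambda f(t,u_-)+(1-\lambda)f(t,u_+),\qquad u_-\le0\le u_+,\quad0\le\lambda\le1,\quad\lambda u_-+(1-\lambda)u_+=0.$$
So $m$ is upper semicontinuous, and $0\le m\le K$.

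On finitely many components of $E$, replace $\gamma$ by fine sawteeth below the level $1$, with piecewise constant and nearly optimal pairs of slopes $u_\pm$. On the other components, whose total length can be made arbitrarily small, replace it by the constant $1$. The new curve is Lipschitz, lies in $X$ on $E$, and its action on $E$ exceeds $\int_Em$ by as little as we wish. It therefore suffices to bound $\int_Em$.

We claim that there are a smooth function $\pi$ and a function $e\ge0$, both independent of $\gamma$, such that $\int_{-1}^1e\le\varepsilon/4$ and

$$m(t)\le f(t,u)-\pi(t)u+e(t)\quad\text{for all }t\in[-1,1],\ u\in\mathbb R.\tag{8}$$

If $f$ does not depend on $u$, take $\pi=e=0$. Otherwise let $Z$ be the finite zero set of its leading coefficient in $u$.

For $t_0\notin Z$, let $\pi_0$ be a subgradient at $0$ of the convex envelope of $f(t_0,\cdot)$. Near $t_0$ the function $f$ is uniformly superlinear in $u$, so $\min_u(f(t,u)-\pi_0u)$ is continuous. This minimum equals $m(t_0)$ at $t_0$. By upper semicontinuity of $m$, (8) holds near $t_0$ with $\pi=\pi_0$ and $e=\varepsilon/16$. On an arbitrarily small neighbourhood of $Z$, it holds with $\pi=0$ and $e=K$. A partition of unity proves the claim.

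Since $\gamma=1$ at the ends of each component of $E$, inequality (8) and integration by parts give
$$\int_Em\le\frac\varepsilon4+\int_E\big[\ell(t,1,\dot\gamma)+\dot\pi\,\rho(\gamma)\big]dt.$$
We conclude with (7) and the bound $|\dot\pi|\rho\le\varepsilon/8+K_\varepsilon\rho^2$. $\square$

**Proposition 6 (Quadratic bound).** Under Assumption 1, for every $\varepsilon>0$, all large $d$ and all $C\ge0$,
$$p_d(C)\ge p^*-\varepsilon-K_\varepsilon(1+C)d^{-2}.$$

**Proof.** Let $\varepsilon<1$. Choose $M$ such that $\phi_1$ has mass at most $\varepsilon$ outside $(-M,M)^2$. Define $O_a$ and $O_b$ with $\delta=M/d$, and put
$$\hat l:=(1+\varepsilon)^2\ell+K_\varepsilon\big(\delta^2+\rho(x)^2\big)(1+u^r)\ge0.$$

Let $\gamma$ be any Lipschitz curve from $O_a$ to $O_b$. The shrinking in (6) does not increase $\rho$, and it moves the points of the graph by at most $K\delta(1+\rho)$. Apply Proposition 5 to $\gamma^\sharp$ and use (6) and (7). For a suitable $K_\varepsilon$ and large $d$, we obtain $\int\hat l\ge p^*-2\varepsilon$ along $\gamma$.

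Let $v$ be the minimum of $p^*$ and the cost from $O_a$ in the whole plane. It is a subsolution with $0\le v\le p^*$. It vanishes on $O_a$ and is at least $p^*-2\varepsilon$ on $O_b$. By the choice of $M$, we have $V(1,x_b)-V(-1,x_a)\ge p^*-K\varepsilon$. Proposition 3, applied on $D_1$, gives
$$\langle\phi*\hat l\rangle\ge p^*-K\varepsilon-(1+C)O(d^{-\infty}).$$

On $D$, the coefficients of $\phi*\ell-\phi*l$ are $O(d^{-\infty})$, so (5) also holds with $\phi*\ell$ in place of $\phi*l$. The function $\phi*\rho^2$ depends only on $x$ and is at most $Kd^{-2}$ on $X$. It is resolved for the same reason as $V$, with an approximant $h(x)$.

By the Markov-Lukács theorem, $2Kd^{-2}-h=\sigma_0+g_2\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degree at most $\deg h+1$. Hence
$$(\phi*\rho^2)(1+u^r)\preceq2Kd^{-2}(1+u^r).$$
Altogether, $(1+\varepsilon)^2\langle l\rangle\ge p^*-K\varepsilon-K_\varepsilon(1+C)d^{-2}$. Dividing by $(1+\varepsilon)^2$ and renaming $\varepsilon$ gives the result. $\square$

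## 5 Spurious solutions from quadrature

We consider two problems with $r=6$ and $X=[-1,1]$. The first is Manià's example [17], as stated in [1]:

$$l=(t-x^3)^2u^6,\qquad[a,b]=[0,1],\qquad x_a=0,\quad x_b=1.\tag{9}$$

The second has its singularity inside the time interval, where polynomials have coarser resolution:

$$l=u^2\big[(4x^2u^2-1)^2+(2tu-x)^2u^2\big],\qquad[a,b]=[-1,1],\qquad x_a=-1,\quad x_b=1.\tag{10}$$

In both problems the endpoints are joined by a $W^{1,1}$ curve of zero action, which we call the zero curve. Its equation is $t=\tau(x)$, with $\tau(x)=x^3$ for (9) and $\tau(x)=x|x|$ for (10).

**Proposition 7.** In both problems $p^*>0$.

**Proof.** For (9) this is classical, and we recall an estimate needed later. If $\gamma^3\le7t/8$ on $[t_1,t_2]$, then $l\ge t^2\dot\gamma^6/64$ there. Let $J$ be the action on this interval. Hölder's inequality gives

$$|\gamma(t_2)-\gamma(t_1)|\le KJ^{1/6}\sqrt{t_2}.\tag{11}$$

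An admissible curve is $O(t^{5/6})$, so it satisfies $\gamma^3<7t/8$ for small $t>0$. Applying (11) up to the first positive time of equality bounds its action below by a positive constant.

For (10), the symmetry $\gamma(t)\mapsto-\gamma(-t)$ lets us assume $\gamma(0)\le0$. For $t>0$ put $y=\gamma/\sqrt t$ and $U=\sqrt t\,\dot\gamma$. Then $\limsup_{t\to0}y\le0$ and $y(1)=1$. So on some interval $y$ goes from $1/4$ to $1/2$ and stays between these values. We have
$$t\dot y=U-y/2,\qquad t\,l=U^2\big[(4y^2U^2-1)^2+(2U-y)^2U^2\big].$$
For $y\in[1/4,1/2]$ and $U\ge y/2$, the last expression is positive and grows like $U^6$. Hence $l\ge c\dot y$ on that interval, for an absolute constant $c>0$, and the action is at least $c/4$. $\square$

The zero curves need an infinite budget because they move too fast near the origin. A truncated Liouville equation allows them to slow down, using time taken from other curves.

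**Proposition 8.** For $0<\vartheta\le1$ and large $d$,
$$p_d(K\vartheta^{-3}d^6)\le K\vartheta\ \text{ in problem (9)},\qquad p_d(K\vartheta^{-4}d^2)\le K\vartheta\ \text{ in problem (10)}.$$

**Proof.** Let $0<\xi\le1/2$. Put $Y=[0,\xi]$ for (9) and $Y=[-\xi,\xi]$ for (10). For $y\in Y$ define a curve $\gamma_y$ as follows.

- For (9), it follows the zero curve up to level $y$, stays at that level until $t=1/2$, and goes straight to $(1,1)$.
- For (10), it is the polygon through $(-1,-1)$, $(-1/2,y)$, $(1/2,y)$ and $(1,1)$.

Mix the occupation measure of the zero curve, with weight $1-\vartheta$, and the average over $y\in Y$ of those of $\gamma_y$, with weight $\vartheta$. The mixture satisfies the Liouville equation and costs at most $K\vartheta$. We modify it twice.

*Quadrature.* On part of the horizontal piece of $\gamma_y$, replace $dt$ by a positive quadrature rule that is exact in degree $2d$ and has a node at $\tau(y)$.

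For (9), use the Radau rule with $d+1$ nodes on $[\tau(y),\tau(y)+1/4]$. Its weight at the left end is $\sigma:=1/(4(d+1)^2)$.

For (10), use the Gauss rule with $2d+1$ nodes on $[\tau(y)-1/4,\tau(y)+1/4]$. Its central weight is
$$\tfrac12\Big((2d+1)\tbinom{2d}{d}4^{-d}\Big)^{-2}\ge\sigma:=\frac1{4d+2}.$$

As $u=0$ on these pieces, the cost, the budget and the Liouville equation for $\deg V\le2d$ are unaffected.

*Merging.* At the points $(\tau(y),y)$ with $y\in Y$, we now have at least a mass $\vartheta\sigma|Y|^{-1}dy$ at rest. We also have a mass $\beta(y)\tau'(y)\,dy$ with velocity $1/\tau'(y)$, where $0\le\beta\le1$. Replace these two masses by their sum, moving with their mean velocity
$$u(y)=\frac{\beta(y)}{\beta(y)\tau'(y)+\vartheta\sigma/|Y|}\le\min\Big\{\frac1{\tau'(y)},\frac{|Y|}{\vartheta\sigma}\Big\}.$$
This preserves the Liouville equation, which is affine in $u$. The resulting measure $\mu$ satisfies
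$$\int u^6d\mu\le K+\int_{[x_a,1]\setminus Y}\tau'(y)^{-5}dy+\frac{|Y|^6}{(\vartheta\sigma)^5}.$$

For (9), the merged mass costs nothing. The choice $\xi^3=\vartheta\sigma$ gives a budget of at most $K(\vartheta\sigma)^{-3}$.

For (10), we have $l\le2u^2$ when $t=x|x|$ and $0\le2|x|u\le1$. So the merged mass costs at most $2\int_Yu\beta\,dy\le8\xi^2/(\vartheta\sigma)$. The choice $\xi^2=\vartheta^2\sigma$ gives an extra cost of at most $8\vartheta$ and a budget of at most $K\vartheta^{-4}\sigma^{-2}$. $\square$

Let $\alpha=6$ for (9) and $\alpha=2$ for (10). Proposition 8 implies

$$\limsup_{d\to\infty}C_d/d^\alpha>0\quad\Longrightarrow\quad\liminf_{d\to\infty}p_d(C_d)<p^*.\tag{12}$$

Indeed, a fixed small $\vartheta$ gives feasible points with cost at most $p^*/2$ and budget at most $Md^\alpha$, for some $M$. Suppose that $C_d\ge2\lambda Md^\alpha$ along a subsequence, with $0<\lambda<1$. Give these points weight $\lambda$, and give weight $1-\lambda$ to the occupation measure of any fixed admissible curve. Along the subsequence, the mixture is eventually feasible. Hence the lower limit is at most $(1-\lambda/2)p^*$.

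**Proposition 9 (Universal budgets).** For a sequence $C_d\ge0$, the following are equivalent:

1. $p_d(C_d)\to p^*$ for every problem (1) satisfying Assumption 1;
2. $C_d\to\infty$ and $C_d=o(d^2)$.

**Proof.** The second statement implies the first by (3) and Proposition 6. Conversely, (12) applied to problem (10) forces $C_d=o(d^2)$.

Finally, take $l=u^2$ on $[0,b]$ with $x_a=0$ and $x_b=1$. A feasible point satisfies $1=\langle u\rangle^2\le\langle1\rangle\langle u^2\rangle\le bC_d$. Since $b>0$ is arbitrary, $C_d\to\infty$. $\square$

## 6 The example of Manià

We now show that the exponent $6$ in (12) is exact for problem (9). Here $D=[0,1]\times[-1,1]$, and we write $\omega=(t-x^3)^2$. We first build a certificate away from $t=0$, and then connect it to the origin.

### 6.1 Away from the singularity

**Proposition 10.** For every $\varepsilon>0$ there is $t_*\in(0,1/2)$ with the following property. Every Lipschitz $\gamma:[s,1]\to\mathbb R$ with $0<s\le t_*$, $\gamma(s)^3\le3s/4$ and $\gamma(1)=1$ has action at least $p^*-\varepsilon$.

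**Proof.** Truncating $\gamma$ to $[0,1]$ does not increase its action. So we may assume that $0\le\gamma\le1$, and also that the action is at most $p^*$. By (11),
$$\gamma(t)\le(3s/4)^{1/3}+K\sqrt t$$
as long as $\gamma^3\le7t/8$. By continuity, both inequalities persist up to a time $\bar t\in(0,1/2)$ independent of $s$ and $\gamma$.

For an integer $m\ge2$, let $t_i=\bar t\,m^{-i}$ for $0\le i\le m$, and take $t_*=t_m^{3/2}$. Then $\gamma(t_i)\le K\sqrt{t_i}$ for all $i$. One of the intervals $[t_{i+1},t_i]$ carries action at most $p^*/m$. For this $i$, (11) gives $\gamma(t_i)\le Km^{-1/6}\sqrt{t_i}$.

On the segment from the origin to $(t_i,\gamma(t_i))$ we have $\omega\le t^2$, so its action is at most $K/m$. Following this segment and then $\gamma$ gives an admissible curve. It remains to take $m\ge K/\varepsilon$. $\square$

We need a supply of resolved functions. Call $f$ *tame of order $m$* if $f(s^2,x)$ is smooth on $[-1,1]^2$ and its derivatives of each order $j\ge0$ are $O(d^{m+0.9j})$. Sums and products of tame functions are tame. So is the square root of a tame function of order $0$ that is bounded below by a positive constant. In a product, each factor needs these bounds only on the support of the others.

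Jackson's theorem [18] approximates $F\in C^j([-1,1]^2)$ by polynomials of degree $n$ with $C^2$ error at most $K_jn^{2-j}\|F\|_{C^j}$. Apply it to $f(s^2,x)$ and symmetrize in $s$. An even error $e$ satisfies $|\partial_se/(2s)|\le\|e\|_{C^2}$. So a tame function is within $O(d^{-\infty})$, in $C^1(D)$, of a polynomial of degree at most $d/10$. It is therefore resolved. By Markov's inequality, so is its product with any polynomial of degree at most $d/10$ bounded by $d^K$ on $D$.

**Proposition 11.** Let $0<t_0\le t_*/3$. There is a smooth function $v_3$ on $[t_0,1]\times X$, independent of $d$, such that:

1. $0\le v_3\le p^*$ and $v_3(1,1)\ge p^*-\varepsilon$;
2. $v_3=0$ where $t\le2t_0$ and $x^3\le t/2$;
3. $c^2\mathcal Dv_3\preceq(1+2\varepsilon)c^2l$ for every fixed smooth $c(t)$ vanishing on $[0,t_0]$.

**Proof.** We work in the strip $S=(t_0/2,1)\times\mathbb R$. Let $\Psi(t,x)$ be obtained by moving $x$ a distance $\eta$ towards $t^{1/3}$, stopping at $t^{1/3}$ if it is reached. The weight $\omega_\eta(t,x):=\omega(t,\Psi(t,x))$ is at most $\omega$, and it vanishes on the band $|x-t^{1/3}|\le\eta$. For a Lipschitz curve $\gamma$, the action of $\Psi(t,\gamma(t))$ is exactly $\int\omega_\eta(t,\gamma)\dot\gamma^6$.

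Let $O=\{t_0/2<t<3t_0,\ x^3<2t/3\}$, and take $\eta$ so small that $\Psi^3\le3t/4$ on $O$. Let $v$ be the minimum of $p^*$ and the cost from $O$ for $\hat l=\omega_\eta u^6$. If a curve ends in the band, its image under $\Psi$ can be continued to $(1,1)$ along the zero curve. Proposition 10 thus gives $v\ge p^*-\varepsilon$ on the band.

Choose a smooth function $h$ with $\int h^2=1$, supported in $\{t>0\}$ and close to the origin. Put
$$v_3=h^2*h^2*v,\qquad\tilde\omega=h^2*h^2*\omega_\eta.$$
If the support is close enough to the origin, properties 1 and 2 hold. We can also ensure that, on $[t_0,1]\times X$, the weight $\tilde\omega$ vanishes near the zero curve and is at most $(1+\varepsilon)\omega$.

As in Proposition 3, $c^2(\tilde\omega u^6-\mathcal Dv_3)$ is an integral of terms $(c\,h(\cdot-y))^2P_y(u)$ with $P_y\ge0$. Hence it is $\succeq0$. Finally,
$$(1+2\varepsilon)\omega-\tilde\omega=\Big((t-x^3)\sqrt{1+2\varepsilon-\tilde\omega/\omega}\Big)^2$$
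is the square of a smooth function, which gives property 3. $\square$

### 6.2 The threshold

**Proposition 12 (Both sides of the gap).** In problem (9), for every $\varepsilon>0$, all large $d$ and all $C\ge0$,

$$p_d(C)\ge p^*-\varepsilon-K_\varepsilon(1+C)d^{-6}.\tag{13}$$

If $C_d\to\infty$, then $p_d(C_d)\to p^*$ if and only if $C_d=o(d^6)$. If $C_d/d^6\to\infty$, then $p_d(C_d)\to0$, which is the minimum over $W^{1,1}$.

**Proof.** The equivalence follows from (3), (12) and (13). The last statement follows from Proposition 8, since $l$ is a square and hence $p_d(C)\ge0$. We prove (13), assuming $\varepsilon\le1$.

*Step 1: the certificate.* Fix a smooth function $\Phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, such that $\Phi$, $1-\Phi$ and $\Phi'$ are squares of smooth functions. An affine reparametrization of $e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$, $0<s<1$, will do. Put
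$$G(y)=3p^*y^2\Phi'(y^3),\qquad\Gamma=2\max G.$$
Choose $t_0\le t_*/3$ with $6\Gamma(2t_0)^{1/6}\le\varepsilon$, and take $v_3$ from Proposition 11. Set
$$n=\lfloor d/100\rfloor,\qquad T=n^{-2},\qquad T_1=T^{9/10}.$$
Define the time cut-offs
$$\chi_1=1-\Phi\Big(\frac t{4T_1}\Big),\qquad\chi_3=\Phi\Big(\frac t{4t_0}\Big),\qquad\chi_2=(1-\chi_1)(1-\chi_3).$$
For large $d$ they sum to $1$, and each is the square of a tame function of order $0$. Let
$$v_1=p^*\Phi(x^3/T),\qquad v_2=p^*\Phi(x^3/t),\qquad V=\chi_1v_1+\chi_2v_2+\chi_3(v_3-\varepsilon).$$

Consider a fixed smooth function with compactly supported derivative. Evaluated at $x/T^{1/3}$, it is tame of order $0$. The same holds on $\{t\ge T_1\}$ when it is evaluated at $x/t^{1/3}$. Powers of $t$ are tame on that set, of order $0$ if the exponent is nonnegative.

In particular $V$ is tame. It satisfies $V(0,0)=0$ and $V(1,1)\ge p^*-2\varepsilon$, and
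$$\mathcal DV=\sum_{i=1}^3\chi_i\mathcal Dv_i+\dot\chi_1(v_1-v_2)-\dot\chi_3(v_2-v_3+\varepsilon).$$
On the support of $\dot\chi_1$ we have $v_1-v_2=p^*\Phi(x^3/T)(1-\Phi(x^3/t))$. On the support of $\dot\chi_3$ we have $v_2\ge v_3$. So each of the last two terms is the negative of a tame square, and

$$\mathcal DV\preceq\chi_1\mathcal Dv_1+\chi_2\mathcal Dv_2+(1+2\varepsilon)\chi_3l.\tag{14}$$

*Step 2: intermediate times.* The function $-\chi_2\partial_tv_2$ is a tame square. Moreover $\partial_xv_2=t^{-1/3}G_2$, where $G_2=G(x/t^{1/3})$. The polynomial $U^6-U+1$ is positive, hence a sum of squares. Substituting $U=\sqrt t\,u$ and multiplying by $\chi_2G_2t^{-5/6}$ gives
$$\chi_2\mathcal Dv_2\preceq\chi_2G_2\big(t^{13/6}u^6+t^{-5/6}\big).$$
Now
$$\omega-G_2t^{13/6}=\omega\Big[1-\frac{t^{1/6}G_2}{(1-x^3/t)^2}\Big].$$
On the support of $\chi_2$, the bracket is tame of order $0$, and it is at least $1/2$ by the choice of $t_0$. Also $\Gamma-G_2\ge\Gamma/2$. Taking square roots, we get

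$$\chi_2\mathcal Dv_2\preceq\chi_2l+\Gamma\chi_2t^{-5/6},\qquad\int_0^1\Gamma\chi_2t^{-5/6}dt\le\varepsilon.\tag{15}$$

*Step 3: the initial layer.* Functions varying on the time scale $T$ are not tame, so on this scale we use exact polynomial identities. Let
$$P=(1+t/T)^2,\qquad W=\frac94\left(\frac{1-\mathsf T_n(1-2t)/\mathsf T_n(1+2T)}{1+t/T}\right)^2.$$
The numerator vanishes at $t=-T$, so $W$ is the square of a polynomial. Since $\mathsf T_n(1+2T)\ge1+2n^2T=3$, we have $1\le PW\le4$ on $[0,1]$. Hence $\int_0^1W\le4T$.

Write $U^6-U+1=\sum_{i,j=0}^3M_{ij}U^{i+j}$ with $M$ positive semidefinite, so that $M_{00}=1$. In the matrix $(P^{i+j-1}M_{ij})$, replace the corner entry $1/P$ by $W$. The result is a polynomial matrix of degree at most $2n$, positive semidefinite on $[0,1]$.

By the matrix Markov-Lukács theorem [19], such a matrix equals $AA^\top+t(1-t)BB^\top$, where $A$ and $B$ are polynomial matrices of degree at most $n$ with $O(n)$ columns. The entries of $A$ and of $t(1-t)B$ are bounded by $d^K$ on $[0,1]$. By Markov's inequality, so are those of $B$.

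Evaluate this matrix as a quadratic form at $(1,U,U^2,U^3)$ with $U=T^{2/3}u/\varepsilon$. Multiply by $\varepsilon\chi_1G_1/T$, where $G_1=G(x/T^{1/3})$. Since $\mathcal Dv_1=T^{-1/3}G_1u$, Proposition 2 gives
$$\chi_1\mathcal Dv_1\preceq\chi_1G_1\big(\varepsilon^{-5}T^3P^5u^6+\varepsilon W/T\big).$$

Write $P^5=(\alpha+\beta)^{10}$ with $\alpha=1+x^3/T$ and $\beta=(t-x^3)/T$. The binary form $2^9(\alpha^{10}+\beta^{10})-(\alpha+\beta)^{10}$ is nonnegative, hence a sum of squares. Therefore
$$\chi_1\mathcal Dv_1\preceq2^9\varepsilon^{-5}T^3(\chi_1G_1\alpha^{10})u^6+R\,\chi_1l+(\chi_1G_1)\,\varepsilon W/T,$$
where
$$R=2^9\varepsilon^{-5}T^{1/5}G_1\Big(\frac{t-x^3}{T_1}\Big)^8.$$
The function $\chi_1G_1\alpha^{10}$ is tame of order $0$. On the support of $\chi_1$, the function $R$ is tame of order $0$ and tends uniformly to zero. So, for large $d$ and a suitable $K$, the functions $K-\chi_1G_1\alpha^{10}$, $\chi_1(1-R)$ and $\Gamma-\chi_1G_1$ are tame squares. We obtain

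$$\chi_1\mathcal Dv_1\preceq K_\varepsilon T^3u^6+\chi_1l+\Gamma\varepsilon W/T.\tag{16}$$

*Step 4: conclusion.* Combine (14), (15) and (16), and note that $\chi_3l\preceq l$. The second part of Proposition 2 gives
$$p^*-2\varepsilon\le(1+2\varepsilon)\langle l\rangle+(1+4\Gamma)\varepsilon+K_\varepsilon(1+C)d^{-6}.$$
Since $\Gamma$ does not depend on $\varepsilon$, this is (13) after renaming $\varepsilon$. $\square$

## 7 Conclusion

For scalar polynomial problems of even degree in the control, the homogenized hierarchy needs no a priori estimate on minimizing sequences. The choice $C_d=\sqrt d$ always gives convergence to $p^*$. Under Assumption 1, the universally valid choices are exactly the diverging sequences that are $o(d^2)$. On Manià's example, $C_d=d^5$ and $C_d=d^7$ make the same hierarchy converge to the two different values of the Lavrentiev gap.

These results are asymptotic. The values $p_d(C_d)$ need not be monotone or bound $p^*$ from below, and the constants $K_\varepsilon$ are not explicit. Without Assumption 1, we have shown only that the critical exponent lies between $1$ and $2$. The vector case also remains open, since our proofs use that the state set is an interval and that nonnegative polynomials in the control are sums of squares.
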